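\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{LR}{Theorem A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Su}{S_{\uparrow}}
\newcommand{\Sd}{S_{\downarrow}}
\newcommand{\el}{\mathbf{e}}

\title{The limits of smooth fit in L\'evy cash management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The verification theorem of Lakner and Reed for the impulse control of a L\'evy cash flow requires a value function with a Lipschitz derivative, and it allows the Gaussian part of the cash flow to vanish. We show that these two features are almost never compatible. Take any L\'evy process with finite mean and any locally Lipschitz opportunity cost that outgrows the interest on the proportional transaction cost. For almost every pair of fixed costs, the modulus of continuity of the derivative of the value function is at least a constant times the distribution function of each Wiener--Hopf factor. For convex opportunity costs, one of these two bounds holds for every pair of fixed costs, and both do if the L\'evy measure is unimodal. A matching upper bound holds for unimodal opportunity costs with a locally Lipschitz derivative. An explicit example shows that the exceptional set of fixed costs can be nonempty.
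\end{abstract}

\section{Introduction}

In the cash management problem, a manager watches a randomly moving balance and may shift it at any time by paying a fixed plus a proportional charge. A running opportunity cost penalizes balances that are too high or too low. The usual way to solve the problem is smooth fit. One guesses a control band, chooses its levels so that the cost function is smooth across them, and applies a verification theorem. Lakner and Reed \cite{LR} proved such a theorem for every L\'evy cash flow with finite mean, whether or not its Gaussian coefficient $\sigma$ is zero. Their theorem asks for a candidate value function with a continuous first derivative and a bounded second derivative. We ask when the true value function $V$ can be that smooth.

Our main result, Theorem \ref{t:lower}, consists of lower bounds on the modulus of continuity $\omega$ of $V'$. Let $H_+(r)$ and $H_-(r)$ be the probabilities that the uncontrolled balance never rises, respectively never falls, more than $r$ from its starting point before an independent exponential time. Assume that the opportunity cost is locally Lipschitz and satisfies the growth condition (\ref{growth}). We prove that
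\begin{equation}\label{intro}
\omega(r)\ge \varepsilon\,\bigl(H_+(r)+H_-(r)\bigr),\qquad 0<r\le1,
\end{equation}
for almost every pair of fixed costs, with $\varepsilon>0$ depending on the data. If the opportunity cost is convex, then (\ref{intro}) holds for \emph{every} pair of fixed costs in three cases: the L\'evy measure is unimodal, the process is symmetric, or the process is spectrally one-sided and not monotone. When $\sigma=0$, (\ref{intro}) forces $\omega(r)/r\to\infty$, and so no function meets the hypotheses of the verification theorem.

In Section \ref{s:sharp} we prove the reverse inequality for unimodal opportunity costs with a locally Lipschitz derivative. For such costs, and in the cases just listed, this identifies $\omega$ up to constants. In particular, $V$ is $C^1$ exactly when the process enters both half-lines immediately, and $V'$ is Lipschitz exactly when $\sigma\ne0$. We also show that every concave modulus of continuity occurs, already for a quadratic cost and spectrally positive processes. Section \ref{s:example} gives an example with a convex cost in which (\ref{intro}) fails, so the words ``almost every'' cannot be removed. Our bounds neither assume nor assert that a control band is optimal.

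The Brownian problem was solved by Constantinides and Richard \cite{CR} and by Harrison, Sellke and Taylor \cite{HST}. Davis, Guo and Wu \cite{DGW} and Bayraktar, Emmerling and Menaldi \cite{BEM} proved smooth fit for the impulse control of jump diffusions with a nondegenerate diffusion part. Seydel \cite{Sey} gave a viscosity characterization, which needs no smoothness. Smooth fit is known to fail in some explicitly solvable one-sided problems. Alili and Kyprianou \cite{AK} tied it to regularity of a half-line for the American put, and Yamazaki \cite{Y} used continuous fit for one-sided inventory control with bounded variation demand.

The finest related results that we know concern the obstacle problem with a given smooth obstacle, in any dimension. Following \cite{CSS,CRS,FRS}, Ros-Oton and Weidner \cite{RW} proved $C^{1+s}$ regularity for all symmetric kernels comparable to that of a $2s$-stable process. They also split the free boundary into regular points, where this exponent is attained, and degenerate points. For the fractional Laplacian, degenerate points are absent under a concavity condition on the obstacle \cite{BFR}, and are rare for almost every member of a monotone family of solutions \cite{FR}. Our problem is one-dimensional, but our general bounds need no symmetry, scaling or ellipticity, and the obstacle depends on the unknown solution. In place of a monotone family we use the concavity of $V$ in the fixed costs. For convex opportunity costs we use the fact that fixed costs prevent $V$ from being convex. We borrow the use of ladder height renewal functions to measure boundary decay from potential theory; see \cite{BGR}. Writing $V'$ as an expected marginal opportunity cost, as we do in Section \ref{s:sharp}, is familiar from singular control; see \cite{NY}.

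\section{The Model}\label{s:model}

We keep the notation of \cite{LR}. Let $Y$ be a L\'evy process with respect to a filtration satisfying the usual conditions. Its generator is
\[
\A f(x)=\frac{\sigma^2}{2}f''(x)+\mu f'(x)+\int\bigl[f(x+y)-f(x)-f'(x)y1_{\{|y|<1\}}\bigr]\nu(dy),
\]
and we assume that $\int_{\{|y|\ge1\}}|y|\,\nu(dy)<\infty$. We write $P_x$ and $E_x$ when $Y_0=x$, and realize different starting points by translating one process.

A policy $(T,\Xi)$ consists of stopping times $0\le\tau_1<\tau_2<\cdots$, possibly finitely many, and nonzero amounts $\xi_n$ known at time $\tau_n$. The controlled balance is $X_t=Y_t+\sum_n\xi_n1_{\{\tau_n\le t\}}$. For a fixed discount rate $\lambda>0$, the policy is admissible if $e^{-\lambda t}|X_t|$ is bounded by a constant. Its cost is
\[
I(x,T,\Xi)=E_x\Bigl[\int_0^\infty e^{-\lambda t}\phi(X_t)\,dt+\sum_ne^{-\lambda\tau_n}g(\xi_n)\Bigr],
\qquad
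g(\xi)=\begin{cases}C+c\xi,&\xi>0,\\ 0,&\xi=0,\\ D-d\xi,&\xi<0,\end{cases}
\]
where $C,D>0$ and $c,d\ge0$. The value function $V(x)$ is the infimum of this cost over admissible policies. Any term with a factor $e^{-\lambda\tau}$ is zero on $\{\tau=\infty\}$.

Throughout the paper, the opportunity cost $\phi\ge0$ is locally Lipschitz and
\begin{equation}\label{growth}
\lim_{|x|\to\infty}\bigl(\phi(x)-\lambda\gamma(x)\bigr)=\infty,\qquad\text{where }\gamma(x)=\max\{-cx,\,dx\}.
\end{equation}
This covers $\phi(x)=(x-\rho)^2$, as well as linear holding and shortage costs with rates above $\lambda d$ and $\lambda c$. We call $\phi$ \emph{unimodal} if for some $\rho$ it is nonincreasing on $(-\infty,\rho]$ and nondecreasing on $[\rho,\infty)$. By (\ref{growth}), a convex $\phi$ is unimodal. We call $\nu$ \emph{unimodal} if it has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

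Let $Mf(x)=\inf_{\eta\ne0}\{f(x+\eta)+g(\eta)\}$. The result whose scope we study is the following.

\begin{LR}[{\cite[Theorem 3.1]{LR}}]
Let $a<\alpha\le\beta<b$, and let $f\in C^1(\R)\cap C^2(\R\setminus\{a,b\})$ be positive with $f''$ bounded. Assume that
\begin{itemize}
\item $\A f-\lambda f+\phi$ vanishes on $(a,b)$ and is nonnegative outside $[a,b]$;
\item $f\le Mf$ on $(a,b)$, $f(a)=Mf(a)=f(\alpha)+g(\alpha-a)$ and $f(b)=Mf(b)=f(\beta)+g(\beta-b)$;
\item $f$ is affine with slope $-c$ on $(-\infty,a]$ and with slope $d$ on $[b,\infty)$.
\end{itemize}
Then $f=V$, and the control band policy with levels $(a,\alpha,\beta,b)$ is optimal.
\end{LR}

Whenever we refer to Theorem A we also impose the standing assumption of \cite{LR} that $|x|\le K_1\phi(x)+K_2$ for some constants $K_1,K_2$.

For continuous $f$ we have $Mf=\min\{M_\uparrow f,M_\downarrow f\}$, where
\[
M_\uparrow f(x)=C+\inf_{y\ge x}\{f(y)+c(y-x)\},\qquad
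M_\downarrow f(x)=D+\inf_{y\le x}\{f(y)+d(x-y)\}.
\]
The deposit region is $\Su=\{V=M_\uparrow V\}$ and the withdrawal region is $\Sd=\{V=M_\downarrow V\}$. Put $S=\Su\cup\Sd$, $O=\R\setminus S$ and $\tau_S=\inf\{t\ge0:Y_t\in S\}$. The next proposition collects the facts that we need from dynamic programming. It is proved in the Appendix.

\begin{proposition}\label{p:dp}
\begin{enumerate}
\item[(i)] $V$ is Lipschitz and $V\le MV$. The sets $\Su$ and $\Sd$ are closed. For some $R$, the function $V$ is affine on $(-\infty,-R]\subset\Su$ and on $[R,\infty)\subset\Sd$.
\item[(ii)] For every stopping time $\tau$,
\begin{equation}\label{dpp}
V(x)\le E_x\Bigl[\int_0^\tau e^{-\lambda t}\phi(Y_t)\,dt+e^{-\lambda\tau}V(Y_\tau)\Bigr],
\end{equation}
with equality if $\tau\le\tau_S$.
\item[(iii)] $\Sd$ is a finite disjoint union of closed sets, called cells. Each cell has a least element $b$, and $(b-\delta,b)\subset O$ for some $\delta>0$. Each cell also has a target $\beta\in O$, $\beta<b$, such that for every $x$ in the cell, $\beta$ minimizes $V(y)-dy$ over $y\le x$. Thus $V(x)=V(\beta)+g(\beta-x)$ on the cell. The mirror image statements hold for $\Su$.
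\item[(iv)] Let $\Pi^*$ be the policy that waits in $O$, withdraws to the target of the current cell in $\Sd$, and deposits to the target of the current cell in $\Su\setminus\Sd$. It keeps $X$ in $O$, and it is admissible and optimal.
\end{enumerate}
\end{proposition}

Since $V$ is Lipschitz, we may define the bounded nondecreasing function
\[
\omega(r)=\sup\{|V'(x)-V'(y)|:\ |x-y|\le r,\ V\text{ is differentiable at }x\text{ and }y\}.
\]
As $V$ is affine near $\pm\infty$, we have $V\in C^1$ if and only if $\omega(0+)=0$. Under the hypotheses of Theorem A, $\omega(r)\le r\sup|f''|$.

Let $\el$ be an independent exponential time with rate $\lambda$. Put $\overline Y=\sup_{t\le\el}Y_t$, $\underline Y=\inf_{t\le\el}Y_t$ and
\[
H_+(r)=P_0[\overline Y\le r],\qquad H_-(r)=P_0[-\underline Y\le r].
\]
Replacing $Y$ by $-Y$ and $\phi(x)$ by $\phi(-x)$, and exchanging $(C,c)$ with $(D,d)$, leaves $\omega$ unchanged and exchanges $H_+$ with $H_-$. We call this \emph{reflection}.

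Below, $K$ and $\varepsilon$ are positive constants that may depend on all the data, but not on $r$, and may change from line to line. We write $u\asymp v$ if $\varepsilon v\le u\le Kv$ on $(0,1]$.

\section{Main Results}\label{s:main}

We start with four elementary facts about $H_+$. Their counterparts for $H_-$ follow by reflection.

\begin{lemma}\label{l:H}
Let $T_r=\inf\{t\ge0:Y_t>r\}$ for $r>0$.
\begin{enumerate}
\item[(i)] $H_+$ is positive and subadditive on $(0,\infty)$. In particular $H_+(r)\ge\varepsilon r$ on $(0,1]$.
\item[(ii)] $E_0[e^{-\lambda T_r}\min\{Y_{T_r},1\}]\le KH_+(r)$.
\item[(iii)] For each $\delta>0$ there is $\varepsilon>0$ such that, for all $b\in\R$ and $0<r\le\delta/2$,
\[
P_{b-r}\bigl[Y_t\in(b-\delta,b)\text{ for all }t\le\el\bigr]\ge\varepsilon H_+(r).
\]
\item[(iv)] If $\sigma=0$, then $H_+(r)H_-(r)/r^2\to\infty$ as $r\downarrow0$.
\end{enumerate}
\end{lemma}

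\begin{proof}
(i) We have $1-H_+(r)=E_0[e^{-\lambda T_r}]$, and $T_r>0$ by right-continuity. The strong Markov property at $T_r$ gives $1-H_+(r+s)\ge(1-H_+(r))(1-H_+(s))$, which implies subadditivity. Hence $H_+(1)\le\lceil1/r\rceil H_+(r)$.

(ii) Suppose that $\chi\in C^2$ and its first two derivatives are bounded, and that $\chi(0)=0$. By Dynkin's formula, for every stopping time $\tau$,
\begin{equation}\label{dynkin}
E_0[e^{-\lambda\tau}\chi(Y_\tau)]=E_0\int_0^\tau e^{-\lambda t}(\A-\lambda)\chi(Y_t)\,dt\le K_\chi P_0[\tau>\el].
\end{equation}
Take $\chi=2\arctan$ and $\tau=T_r$.

(iii) Let $\tau$ be the exit time from $(-\delta/2,r)$. It is enough to bound $P_0[\tau>\el]$ from below. Choose $\chi\ge0$ in (\ref{dynkin}) with $\chi=1$ on $(-\infty,-\delta/2]$. Then
\[
\tfrac12H_+(r)\le H_+(r/2)\le P_0[\tau>\el]+P_0[\tau\le\el,\ Y_\tau\le-\delta/2]\le(1+K_\chi)P_0[\tau>\el].
\]

(iv) If $Y$ is constant or compound Poisson, then $H_\pm(0)>0$ and the claim is clear. Otherwise we use the Wiener--Hopf factorization \cite[Chapter VI]{B}: under $P_0$, the variable $\overline Y-Y_{\el}$ is independent of $\overline Y$ and has the law of $-\underline Y$. So for each $n\ge1$,
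\[
H_+(r)H_-(r)=P_0[\overline Y\le r,\ \overline Y-Y_{\el}\le r]\ge\bigl(1-e^{-\lambda nr^2}\bigr)\,P_0\Bigl[\sup_{t\le nr^2}|Y_t|\le r/2\Bigr].
\]
The last probability tends to one as $r\downarrow0$. To see this, fix $\eta\in(0,1)$. With probability tending to one there is no jump of size at least $\eta$ by time $nr^2$. The drift contributes $O(r^2)$. By Doob's inequality, the compensated sum of the smaller jumps exceeds $r/4$ in absolute value by that time with probability at most $16n\int_{\{|y|<\eta\}}y^2\nu(dy)$, which is small with $\eta$. Thus $\liminf H_+(r)H_-(r)/r^2\ge\lambda n$ for every $n$.
\end{proof}

We say that $(L_+)$ holds if $\omega\ge\varepsilon H_+$ on $(0,1]$ for some $\varepsilon>0$, and we define $(L_-)$ in the same way with $H_-$. Our main theorem gives three sets of conditions for these bounds.

\begin{theorem}\label{t:lower}
Fix $Y,\lambda,\phi,c,d$ as in Section \ref{s:model}.
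\begin{enumerate}
\item[(a)] There is a Lebesgue null set $\mathcal N\subset(0,\infty)^2$ such that $(L_+)$ and $(L_-)$ both hold whenever $(C,D)\notin\mathcal N$.
\item[(b)] If $\phi$ is convex, then for every $C,D>0$ at least one of $(L_+)$ and $(L_-)$ holds.
\item[(c)] Let $\phi$ be convex. If $\nu$ has a nondecreasing density on $(-\infty,0)$, possibly zero, then $(L_+)$ holds for every $C,D>0$. If $\nu$ has a nonincreasing density on $(0,\infty)$, possibly zero, then $(L_-)$ holds for every $C,D>0$.
\end{enumerate}
\end{theorem}

The proofs of (b) and (c) rest on two lemmas.

\begin{lemma}\label{l:order}
If $\phi$ is unimodal about $\rho$, then $\Su\subset(-\infty,\rho)$ and $\Sd\subset(\rho,\infty)$.
\end{lemma}

\begin{proof}
Let $x\in\Su$ have target $x+\xi\in O$, where $\xi>0$. Then $V(y)\le V(y+\xi)+g(\xi)$ for all $y$, with equality at $x$. Let $\tau$ be the exit time from a bounded open interval $J\ni x$ with $J+\xi\subset O$. Subtract the equality (\ref{dpp}) at $x+\xi$ from the inequality (\ref{dpp}) at $x$. This gives
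\[
0\le E_x\int_0^\tau e^{-\lambda t}\bigl[\phi(Y_t)-\phi(Y_t+\xi)-\lambda g(\xi)\bigr]dt.
\]
Since $J$ may be arbitrarily small, $\phi(x)\ge\phi(x+\xi)+\lambda g(\xi)>\phi(x+\xi)$. Therefore $x<\rho$. The other inclusion follows by reflection.
\end{proof}

\begin{lemma}\label{l:deriv}
Suppose that $V\in C^1$ and put $p=V'$. Then $p=-c$ on $\Su$, $p=d$ on $\Sd$, and $\max p>d$. If $\phi$ is convex, with one-sided derivatives $\phi'_-\le\phi'_+$, then the restriction of $p$ to $S$ is nondecreasing, and for every stopping time $\tau\le\tau_S$,
\begin{equation}\label{deriv}
E_x\int_0^\tau e^{-\lambda t}\phi'_-(Y_t)\,dt\ \le\ p(x)-E_x[e^{-\lambda\tau}p(Y_\tau)]\ \le\ E_x\int_0^\tau e^{-\lambda t}\phi'_+(Y_t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in\Sd$ have target $\beta$. For $y>\beta$ we have $V(y)\le V(\beta)+g(\beta-y)=V(x)+d(y-x)$, so $p(x)=d$. Likewise $p=-c$ on $\Su$. The function $p$ is constant near $\pm\infty$, so it attains its maximum. The maximum exceeds $d$ because $\int_\beta^x(p-d)=D>0$. Monotonicity on $S$ follows from Lemma \ref{l:order}. Finally, (\ref{dpp}) gives
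\[
V(x+h)\le E_x\Bigl[\int_0^\tau e^{-\lambda t}\phi(Y_t+h)\,dt+e^{-\lambda\tau}V(Y_\tau+h)\Bigr],
\]
with equality at $h=0$. Comparing the one-sided derivatives at $h=0$ yields (\ref{deriv}). Dominated convergence applies because $V$ is Lipschitz and $Y_t$ lies in the bounded set $O$ for $t<\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
If $\omega(0+)>0$, then $(L_+)$ and $(L_-)$ hold because $H_\pm\le1$. So for each pair $(C,D)$ under consideration we may assume that $V\in C^1$, and we write $p=V'$. Since $\omega$ is nondecreasing, it suffices to prove each bound for small $r$.

\medskip\noindent\textbf{Part (a).} We shall move one withdrawal trigger by $r$. This changes the number of withdrawals at first order in $r$, at a price of order at most $r^2\omega(r)/H_+(r)$. Concavity in $D$ shows that, for almost every $D$, such a change must cost at least a multiple of $r^2$.

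\emph{Step 1: the null set.} Let $\pi(dx)=\frac12e^{-|x|}dx$ and $F(C,D)=\int V\,d\pi$. The cost of a policy is affine in $(C,D)$, and admissibility does not depend on $(C,D)$. Hence $F$ is finite, concave and continuous. Let $G$ be the set of $(C,D)$ for which there is $\Lambda>0$ with
\begin{equation}\label{second}
F(C,D+s)+F(C,D-s)-2F(C,D)\ge-\Lambda s^2,\qquad0\le s\le D/2.
\end{equation}
The set $G$ is Borel. A concave function of one variable is twice differentiable almost everywhere, so by Fubini's theorem $G$ has full measure. We prove $(L_+)$ for $(C,D)\in G$. Reflection then gives $(L_-)$ on another set of full measure.

\emph{Step 2: the choice of trigger.} Let $N(x)$ be the expected discounted number of withdrawals under $\Pi^*$ from $x$. It is bounded, because the targets form a finite subset of the open set $O$. On a cell of $\Sd$ with target $\beta$ we have $N=1+N(\beta)$. At a point of $\Su\setminus\Sd$ with target $\alpha$ we have $N=N(\alpha)$. Thus $N$ takes finitely many values on $S$. Let $N^*\ge1$ be the largest. By the strong Markov property,
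\begin{equation}\label{N}
N(x)\le N^*E_x[e^{-\lambda\tau_S}].
\end{equation}
So $N<N^*$ on $O$, and hence also on $\Su\setminus\Sd$. It follows that $N=N^*$ on some cell of $\Sd$. Let $b$ be its least element and $\beta$ its target. Choose $\delta\in(0,b-\beta)$ with $(b-\delta,b)\subset O$.

\emph{Step 3: withdrawing early.} For $0<r\le\delta/2$ put
\[
\zeta=\inf\{t\ge0:Y_t\ge b-r\},\qquad B=\{\zeta<\tau_S,\ Y_\zeta<b\}.
\]
On $B$, let the policy $\Pi_r$ withdraw to $\beta$ at time $\zeta$ and follow $\Pi^*$ from there. Off $B$, let it agree with $\Pi^*$. This policy is admissible. Let $\Delta I$ and $\Delta N$ be the amounts by which its cost and its expected discounted number of withdrawals exceed those of $\Pi^*$, both averaged over the starting point with respect to $\pi$.

Since $p(b)=d$, the loss from withdrawing at $y\in[b-r,b)$ is
\[
V(\beta)+g(\beta-y)-V(y)=\int_y^b(p(z)-p(b))\,dz\le r\omega(r).
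\]
So the excess cost from $x$ is at most $r\omega(r)P_x[B,\ \zeta\le\el]$. On $B$ we have $\sup_{t\le\zeta}Y_t=Y_\zeta\in[b-r,b)$. The strong Markov property and the lack of memory of $\el$ therefore give
\[
P_x[B,\ \zeta\le\el]\,H_+(r)\le P_x\bigl[|\overline Y-b|\le r\bigr].
\]
The Lebesgue integral in $x$ of the right side is $2r$, and the density of $\pi$ is at most $\frac12$. Hence
\begin{equation}\label{dI}
\Delta I\le r^2\omega(r)/H_+(r).
\end{equation}

By (\ref{N}) and $N^*\ge1$, the excess number of withdrawals from $x$ is
\[
E_x\bigl[e^{-\lambda\zeta}(N^*-N(Y_\zeta))1_B\bigr]\ge P_x[B,\ \zeta\le\el<\tau_S]\ge P_x\bigl[b-r<\overline Y<b,\ \overline Y-\underline Y<\delta/2\bigr].
\]
The second inequality holds because on the last event $Y$ stays in $(b-\delta,b)$ up to time $\el$ and exceeds $b-r$ by then. The last probability vanishes unless $x\in(b-\delta,b)$, where the density of $\pi$ is bounded below. Its Lebesgue integral in $x$ is $rP_0[\overline Y-\underline Y<\delta/2]$, and $P_0[\overline Y-\underline Y<\delta/2]>0$ by right-continuity. So for some $\kappa>0$ independent of $r$,
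\begin{equation}\label{dN}
\Delta N\ge\kappa r.
\end{equation}

\emph{Step 4: comparison.} Let $\bar N=\int N\,d\pi$. Use $\Pi^*$ when the fixed withdrawal cost is $D+s$, and $\Pi_r$ when it is $D-s$. This gives
\[
F(C,D+s)\le F(C,D)+s\bar N,\qquad F(C,D-s)\le F(C,D)+\Delta I-s(\bar N+\Delta N).
\]
Adding these and using (\ref{second}) and (\ref{dN}), we get $\Delta I\ge s\kappa r-\Lambda s^2$. For small $r$ we may take $s=\kappa r/(2\Lambda)$, so that $\Delta I\ge\kappa^2r^2/(4\Lambda)$. By (\ref{dI}), $\omega(r)\ge\kappa^2H_+(r)/(4\Lambda)$.

\medskip\noindent\textbf{Part (b).} Let $\Gamma=\sup_{x\le y}(p(x)-p(y))$. By Lemma \ref{l:deriv}, $\Gamma>0$. As $p$ is continuous and constant near $\pm\infty$, the supremum is attained at some pair $x<y$. For any such pair put $h=y-x$ and
\[
u(z)=p(z+h)-p(z)+\Gamma.
\]
Then $u\ge0$ and $u(x)=0$. Let $J$ be an open interval with $J\subset O$ and $J+h\subset O$, and let $\tau$ be the exit time from $J$. For $z\in J$, apply the left inequality of (\ref{deriv}) at $z+h$ and the right one at $z$. Since $\phi'_-(\cdot+h)\ge\phi'_+$, we obtain $u(z)-\Gamma\ge E_z[e^{-\lambda\tau}(u(Y_\tau)-\Gamma)]$. Therefore
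\begin{equation}\label{hopf}
u(z)\ge\Gamma P_z[\tau>\el]>0,\qquad z\in J.
\end{equation}
In particular $x$ and $y$ are not both in $O$. They are not both in $S$ either, because $p$ is nondecreasing on $S$.

Suppose that $x\in O$ and $y\in S$. Replace $y$ by the first point of $S$ to the right of $x$. This does not increase $p(y)$, so the pair still attains $\Gamma$. Now $(x,y)\subset O$, and for small $\delta$ the interval $J=(x-\delta,x)$ satisfies $J\subset O$ and $J+h\subset O$. By (\ref{hopf}) and Lemma \ref{l:H}(iii),
\[
2\omega(r)\ge u(x-r)-u(x)\ge\varepsilon H_+(r),\qquad0<r\le\delta/2.
\]
Thus $(L_+)$ holds. If instead $x\in S$ and $y\in O$, reflection gives $(L_-)$.

\medskip\noindent\textbf{Part (c).} By reflection we need only prove the first assertion. Write $\nu(dy)=n(-y)\,dy$ on $(-\infty,0)$, where $n$ is nonincreasing on $(0,\infty)$. We use the compensation formula in the following form. If $\tau$ is the exit time from an open set containing $x$, and $k\ge0$ is a Borel function vanishing on the closure of that set, then
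\begin{equation}\label{comp}
E_x[e^{-\lambda\tau}k(Y_\tau)]=E_x\int_0^\tau e^{-\lambda t}\int k(Y_t+y)\,\nu(dy)\,dt.
\end{equation}

Let $p$ attain its maximum $p^*$ at $x_1$. Since $p^*>d$, we have $x_1\in O$. Put
\[
k(z)=(p^*-p(z))1_{\{z<x_1\}},\qquad m(x)=\int_{-\infty}^{x_1}k(z)\,n(x-z)\,dz\quad(x>x_1).
\]
We claim that
\begin{equation}\label{source}
\phi'_-(x)-m(x)\ge\lambda p^*,\qquad x>x_1.
\end{equation}
Fix $x>x_1$. Take $\eta\in(0,x-x_1)$ with $(x_1-\eta,x_1+\eta)\subset O$, and let $\tau$ be the exit time from this interval. The right inequality of (\ref{deriv}), followed by (\ref{comp}) for $k1_{(-\infty,x_1-\eta)}$, gives
\begin{align*}
E_{x_1}\int_0^\tau e^{-\lambda t}\bigl(\phi'_+(Y_t)-\lambda p^*\bigr)dt
&\ge E_{x_1}\bigl[e^{-\lambda\tau}(p^*-p(Y_\tau))\bigr]\\
&\ge E_{x_1}\int_0^\tau e^{-\lambda t}\int_{-\infty}^{x_1-\eta}k(z)\,n(Y_t-z)\,dz\,dt.
\end{align*}
For $t<\tau$ we have $Y_t<x$, so $\phi'_+(Y_t)\le\phi'_-(x)$ and $n(Y_t-z)\ge n(x-z)$. Dividing by $E_{x_1}\int_0^\tau e^{-\lambda t}dt$ and letting $\eta\downarrow0$ proves (\ref{source}).

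Let $b$ be the first point of $S$ to the right of $x_1$, and now let $\tau$ be the exit time from $O\cap(x_1,\infty)$. Outside this set we have $p+k\ge p(b)$. Indeed, $p+k=p^*$ on $(-\infty,x_1]$, and $p$ is nondecreasing on $S$. For $x\in(x_1,b)$, the left inequality of (\ref{deriv}), together with (\ref{comp}) and (\ref{source}), gives
\begin{align*}
p(x)&\ge E_x\Bigl[\int_0^\tau e^{-\lambda t}(\phi'_--m)(Y_t)\,dt+e^{-\lambda\tau}(p+k)(Y_\tau)\Bigr]\\
&\ge p(b)+(p^*-p(b))\,P_x[\tau>\el].
\end{align*}
Here $p^*-p(b)\ge p^*-d>0$. Lemma \ref{l:H}(iii) with $\delta=b-x_1$ now yields $\omega(r)\ge p(b-r)-p(b)\ge\varepsilon H_+(r)$ for small $r$.
\end{proof}

We can now describe the scope of Theorem A.

\begin{corollary}\label{c:empty}
Assume that one of the following holds:
\begin{enumerate}
\item[(1)] $(C,D)\notin\mathcal N$;
\item[(2)] $\phi$ is convex and $\nu$ is unimodal;
\item[(3)] $\phi$ is convex and $Y-Y_0$ is symmetric;
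\item[(4)] $\phi$ is convex, $Y$ has jumps of at most one sign, and its paths are not monotone.
\end{enumerate}
Then $\omega\ge\varepsilon(H_++H_-)$ on $(0,1]$. If moreover $\sigma=0$, then $\omega(r)/r\to\infty$ as $r\downarrow0$, and no function satisfies the hypotheses of Theorem A.
\end{corollary}

\begin{proof}
Cases (1) and (2) are parts (a) and (c) of Theorem \ref{t:lower}. In case (3), $H_+=H_-$ and part (b) applies. In case (4) we may assume that there are no negative jumps. Part (c) gives $(L_+)$. Also $-\underline Y$ is exponentially distributed under $P_0$ \cite[Chapter VII]{B}, so $H_-(r)\le Kr\le KH_+(r)$ by Lemma \ref{l:H}(i). The last assertion follows from $H_++H_-\ge2\sqrt{H_+H_-}$ and Lemma \ref{l:H}(iv).
\end{proof}

For instance, consider a negative drift plus a compound Poisson process with exponential upward jumps, whose steady state under a band is computed in \cite[Section 5]{LR}. Here $H_+(0)>0$. So $V$ fails even to be $C^1$, for all transaction costs and every convex $\phi$ satisfying (\ref{growth}).

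\section{Sharpness of the Lower Bounds}\label{s:sharp}

We next show that the function $H_++H_-$ in Corollary \ref{c:empty} cannot be replaced by one of larger order, for any of our L\'evy processes.

\begin{proposition}\label{p:upper}
If $\phi$ is unimodal and has a locally Lipschitz derivative, then for every $C,D>0$ we have $\omega\le K(H_++H_-)$ on $(0,1]$.
\end{proposition}

\begin{proof}
Let $X$ be the balance under $\Pi^*$ and define, for every $x$,
\[
p(x)=E_x\int_0^\infty e^{-\lambda t}\phi'(X_t)\,dt.
\]
This function is bounded, because $X$ stays in $O$. By the strong Markov property,
\begin{equation}\label{pmarkov}
p(x)=E_x\Bigl[\int_0^\tau e^{-\lambda t}\phi'(Y_t)\,dt+e^{-\lambda\tau}p(Y_\tau)\Bigr],\qquad\tau\le\tau_S.
\end{equation}
Starting from $x+h$, we may use the intervention times and amounts that $\Pi^*$ uses from $x$. This gives
\begin{equation}\label{semi}
V(x+h)\le V(x)+p(x)h+Kh^2,\qquad|h|\le1,
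\end{equation}
with $K$ independent of $x$. So $p=V'$ wherever $V$ is differentiable. Adding (\ref{semi}) for the pairs $(x,h)$ and $(x+h,-h)$, and using the boundedness of $p$, we also get
\begin{equation}\label{onesided}
p(z)-p(y)\le K\min\{z-y,1\},\qquad y\le z.
\end{equation}
If $x\in\Sd$ has target $\beta$, then $p(x)=p(\beta)$. As $V(y)-dy$ has a local minimum at $\beta$, (\ref{semi}) forces $p(\beta)=d$. Thus $p=d$ on $\Sd$. By Lemma \ref{l:order} the set $\Su$ lies to the left of $\Sd$, and the same argument gives $p=-c$ on it. Hence $p$ is nondecreasing on $S$.

Put $H=H_++H_-$. We first show that
\begin{equation}\label{bdry}
|p(x)-p(z)|\le KH(r)\qquad\text{if }z\in S\text{ and }|x-z|\le r\le1.
\end{equation}
By reflection we may assume that $x>z$. By (\ref{onesided}) and Lemma \ref{l:H}(i), $p(x)-p(z)\le Kr\le KH(r)$. For the other direction let $\zeta=\inf\{t\ge0:Y_t<z\}$ and $\tau=\zeta\wedge\tau_S$. If $\tau<\zeta$, then $Y_\tau\in S\cap[z,\infty)$, and so $p(Y_\tau)\ge p(z)$. If $\tau=\zeta<\infty$, then $Y_\tau\le z$, and (\ref{onesided}) gives $p(Y_\tau)\ge p(z)-K\min\{x-Y_\zeta,1\}$. By (\ref{pmarkov}) and the reflection of Lemma \ref{l:H}(ii),
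\[
p(z)-p(x)\le KP_x[\zeta>\el]+KE_x\bigl[e^{-\lambda\zeta}\min\{x-Y_\zeta,1\}\bigr]\le KH_-(x-z).
\]
This proves (\ref{bdry}).

Now let $x\in\R$ and $0<h\le r\le1$. Let $\tau$ be the first time that $Y$ or $Y+h$ is in $S$. By (\ref{pmarkov}),
\[
p(x+h)-p(x)=E_x\Bigl[\int_0^\tau e^{-\lambda t}\bigl(\phi'(Y_t+h)-\phi'(Y_t)\bigr)dt+e^{-\lambda\tau}\bigl(p(Y_\tau+h)-p(Y_\tau)\bigr)\Bigr].
\]
In absolute value, the first term is at most $Kr$, and the second is at most $KH(r)$ by (\ref{bdry}).
\end{proof}

\begin{corollary}\label{c:exact}
Let $\phi$ be unimodal with a locally Lipschitz derivative, and assume one of the conditions (1)--(4) of Corollary \ref{c:empty}. Then $\omega\asymp H_++H_-$. In particular:
\begin{enumerate}
\item[(i)] $V\in C^1$ if and only if $0$ is regular for both $(0,\infty)$ and $(-\infty,0)$.
\item[(ii)] $V$ has a Lipschitz derivative if and only if $\sigma\ne0$.
\item[(iii)] If $Y$ is strictly stable with index $s\in(1,2)$ and $\varrho=P_0[Y_1>0]$, then $\omega(r)\asymp r^{s\min\{\varrho,1-\varrho\}}$.
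\end{enumerate}
\end{corollary}

\begin{proof}
The estimate combines Corollary \ref{c:empty} and Proposition \ref{p:upper}. For (i), note that $H_+(0+)=P_0[\overline Y=0]$ vanishes exactly when $0$ is regular for $(0,\infty)$.

For (ii), the case $\sigma=0$ is in Corollary \ref{c:empty}. If $\sigma\ne0$, then $Y$ creeps in both directions \cite{Mil}, so both ladder height subordinators have positive drift \cite[Section VI.4]{B}. The functions $H_\pm$ are constant multiples of the renewal functions of the ladder heights of $Y$ killed at $\el$, which have the same drifts. Hence $H_\pm(r)\le Kr$.

For (iii), $P_0[\sup_{t\le1}Y_t\le r]\asymp r^{s\varrho}$ by \cite[Proposition VIII.2]{B}. By scaling, $H_+(r)\asymp E[\min\{1,r^{s\varrho}\el^{-\varrho}\}]\asymp r^{s\varrho}$. Likewise $H_-(r)\asymp r^{s(1-\varrho)}$.
\end{proof}

One might hope to extend Theorem A by asking only that $f'$ be H\"older continuous. The next result shows that no fixed modulus would cover all cases in which $V$ is $C^1$.

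\begin{corollary}\label{c:all}
Let $m$ be continuous, concave and nondecreasing on $[0,1]$, with $m(0)=0<m(1)$. There is a spectrally positive L\'evy process with finite mean such that $\omega\asymp m$ for all $\lambda,C,D,c,d$ and every convex $\phi\ge0$ that has a locally Lipschitz derivative and satisfies (\ref{growth}).
\end{corollary}

\begin{proof}
By concavity, $m(r)=\int_{(0,1]}\min\{r,s\}\,\vartheta(ds)$ for some measure $\vartheta$. Then
\[
W(r)=\int_{(0,1]}s(1-e^{-r/s})\,\vartheta(ds)
\]
is a bounded Bernstein function, and $(1-e^{-1})m\le W\le m$ on $[0,1]$. By \cite[Corollary 2]{KR}, every Bernstein function is the scale function of a spectrally negative L\'evy process. Let $-Y$ be the process with scale function $W$. Its Laplace exponent is $\psi(\theta)=1/\int_0^\infty e^{-\theta r}W(r)\,dr$, so its mean $\psi'(0+)=1/W(\infty)$ is finite. It has unbounded variation because $W(0)=0$.

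Let $\Phi>0$ solve $\psi(\Phi)=\lambda$, and let $W^{(\lambda)}=\sum_{j\ge0}\lambda^jW^{*(j+1)}$ be the $\lambda$-scale function. The one-sided exit formulas \cite[Chapter 8]{K} give
\[
H_+(r)=\frac{\lambda}{\Phi}W^{(\lambda)}(r)-\lambda\int_0^rW^{(\lambda)}(y)\,dy,\qquad H_-(r)=1-e^{-\Phi r}.
\]
Since $W^{(\lambda)}(r)/W(r)\to1$ as $r\downarrow0$, we get $H_+\asymp m$. Also $H_-(r)\le\Phi r\le Km(r)$. Now apply Corollary \ref{c:exact} under condition (4).
\end{proof}

\section{An Example}\label{s:example}

We construct a problem with $\sigma=0$ and a convex opportunity cost to which Theorem A does apply. Let $\lambda=\frac12$ and $Y_t=x-t-10Z_t$, where $Z$ is a Poisson process with rate $\frac12$. Then $H_+\equiv1$, $H_-(r)\asymp r$, and
\[
\lambda f(x)-\A f(x)=f(x)+f'(x)-\tfrac12f(x-10).
\]

\begin{theorem}\label{t:example}
For this $Y$ and $\lambda$ there are transaction costs and a convex $\phi\ge0$, of quadratic growth and with a Lipschitz derivative, for which the hypotheses of Theorem A hold. In this problem $\omega\asymp H_-$, and $(L_+)$ fails.
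\end{theorem}

\begin{proof}
Put $a=0$ and $b=\frac{21}2$. Let $q$ vanish outside $[0,b]$, and let it interpolate linearly between the following values on $[0,b]$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
x&0&\frac{17}{16}&10&\frac{83}{8}&\frac{21}{2}\\ \hline
q(x)&-1&\frac1{16}&\frac1{16}&-\frac1{32}&0
\end{array}
\]
The four slopes are $1,0,-\frac14,\frac14$. Let $p(x)=\int_{-\infty}^xq$. It decreases on $[0,1]$, increases on $[1,\frac{41}4]$ and decreases on $[\frac{41}4,b]$, with
\[
p(1)=-\tfrac12,\qquad p(10)=\tfrac{31}{512},\qquad p(\tfrac{41}4)=\tfrac{35}{512},\qquad p(b)=\tfrac{33}{512}.
\]
Take $c=0$ and $d=\frac{33}{512}$. There are $\alpha\in(1,10)$ and $\beta\in(10,\frac{41}4)$ such that $\{p<0\}=(0,\alpha)$ and $\{p>d\}=(\beta,b)$. Define
\[
C=-\int_0^\alpha p,\qquad D=\int_\beta^b(p-d),\qquad f(x)=f_0+\int_0^xp,\qquad\phi=\lambda f-\A f+k,
\]
where $k(x)=x^2-x$ for $x<0$, $k=0$ on $[0,b]$, and $k(x)=(x-b)^2$ for $x>b$. Choose the constant $f_0$ so large that $f$ and $\phi$ are positive.

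We have $\phi'(x)=p(x)+q(x)-\frac12p(x-10)+k'(x)$. This is continuous, since the jumps of $q$ and $k'$ at $0$ cancel. Away from finitely many points,
\[
\phi''(x)=q(x)+q'(x)-\tfrac12q(x-10)+k''(x),
\]
which is bounded. It equals $2$ for $x<0$, equals $x$ on $(0,\frac{17}{16})$, and equals $\frac1{16}$ on $(\frac{17}{16},10)$. On $(10,\frac{83}8)$ it equals $\frac5{16}-\frac34(x-10)\ge\frac1{32}$. It is at least $\frac14-\frac1{32}$ on $(\frac{83}8,b)$, and at least $2-\frac1{32}$ for $x>b$. So $\phi$ has the stated properties.

The function $f$ is $C^1$, it is $C^2$ away from $0$, and $|f''|\le1$. It has the required slopes outside $(a,b)$, and $\A f-\lambda f+\phi=k$ vanishes on $(a,b)$ and is nonnegative elsewhere. For all $x$ and all $\eta>0$,
\[
f(x)-f(x+\eta)=-\int_x^{x+\eta}p\le C,\qquad f(x)-f(x-\eta)-d\eta=\int_{x-\eta}^x(p-d)\le D.
\]
Equality holds for the move from $a$ to $\alpha$ and for the move from $b$ to $\beta$, respectively. Thus all the hypotheses of Theorem A are met. Hence $V=f$ and $\omega(r)\asymp r$, while $H_+\equiv1$.
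\end{proof}

So the set $\mathcal N$ in Theorem \ref{t:lower}(a) cannot always be taken empty. The same example shows that ``at least one'' in part (b) cannot be improved to ``both'', and that the condition on $\nu$ in part (c) cannot be dropped.

\appendix
\section{Appendix}

We prove Proposition \ref{p:dp} by iterated optimal stopping, a method that goes back to Bensoussan and Lions \cite{BL}. Since $Y$ has finite mean, $E_x[\sup_te^{-\lambda t}|Y_t|]<\infty$ and $e^{-\lambda t}Y_t\to0$. The general theory of optimal stopping \cite[Section 2.2]{PS} then gives the following. Let $k$ and $h$ be Lipschitz, and let
\[
v(x)=\inf_{\tau\le\infty}E_x\Bigl[\int_0^\tau e^{-\lambda t}k(Y_t)\,dt+e^{-\lambda\tau}h(Y_\tau)\Bigr].
\]
Then $v\le h$, and (\ref{dpp}) holds with $(v,k)$ in place of $(V,\phi)$. Equality holds when $\tau$ is at most the entrance time of $\{v=h\}$.

\begin{proof}[Proof of Proposition \ref{p:dp}]
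\emph{Step 1: truncation.} The policy that returns to $0$ on leaving $(-1,1)$ has finite cost, so $V(0)<\infty$. Fix a nondecreasing $\theta\in C^2$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Put $\check\theta(x)=\theta(-x)$ and
\[
K_0=\lambda V(0)+(c+d)|E_0Y_1|+(C+D)\bigl(\lambda+\|\A\theta\|_\infty+\|\A\check\theta\|_\infty\bigr).
\]
By (\ref{growth}) there is $R_0>0$ with $\phi\ge\lambda\gamma+K_0$ outside $[-R_0,R_0]$. Let $R=R_0+1$. Put $\tilde\phi=\min\{\phi,\lambda\gamma+K'\}$, where $K'\ge K_0$ is so large that $\tilde\phi=\phi$ on $[-R,R]$. Then $\tilde\phi$ is Lipschitz on $\R$, say with constant $L$.

\emph{Step 2: a fixed point below $V$.} Let $v_0(x)=E_x\int_0^\infty e^{-\lambda t}\tilde\phi(Y_t)\,dt$. Let $v_{n+1}$ be the stopping value above with $k=\tilde\phi$ and $h=Mv_n$. By induction and translation, the $v_n$ are nonnegative, $L/\lambda$-Lipschitz and decreasing in $n$. Interchanging infima and using dominated convergence, we see that their limit $v$ is the stopping value for $h=Mv$. Thus $v\le Mv$, and $(v,\tilde\phi)$ satisfies (\ref{dpp}), with equality up to the entrance time of $\{v=Mv\}$.

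Consider an admissible policy with finite cost. Its intervention times cannot accumulate, because $C,D>0$. Apply (\ref{dpp}) between interventions and $v\le Mv$ at them, up to time $\tau_n\wedge t$. Letting $n\to\infty$ and using admissibility, we get
\[
v(x)\le I(x,T,\Xi)+e^{-\lambda t}E_x[v(X_t)].
\]
Now $v\le v(0)+C+D+\gamma\le K+\phi/\lambda$, and finiteness of the cost gives $\liminf_{t\to\infty}e^{-\lambda t}E_x[\phi(X_t)]=0$. Hence $v\le V$.

\emph{Step 3: behavior at infinity.} Put
\[
\ell(x)=\ell_0+dx+D\theta(x-R_0),\qquad\ell_0=\min_{|z|\le R_0}(v(z)-dz)\le V(0).
\]
Then $\ell\le M\ell$ everywhere, $\ell\le v\le v_n$ on $[-R_0,R_0]$, and $(\lambda-\A)\ell\le\lambda\gamma+K_0\le\tilde\phi$ outside that interval.

We show by induction that $v_n\ge\ell$. Let $\tau$ be the entrance time of $[-R_0,R_0]$ if $n=0$, and of $[-R_0,R_0]\cup\{v_n=Mv_{n-1}\}$ if $n\ge1$. In both cases $v_n(Y_\tau)\ge\ell(Y_\tau)$, where for $n\ge1$ we use $Mv_{n-1}\ge M\ell\ge\ell$. The pair $(v_n,\tilde\phi)$ satisfies (\ref{dpp}) with equality at $\tau$. Comparison with Dynkin's formula for $\ell$ gives $v_n\ge\ell$.

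For $x\ge R$ it follows that
\[
v(x)\ge\ell_0+dx+D\ge M_\downarrow v(x)\ge v(x),
\]
so equality holds throughout. The half-line $x\le-R$ is handled by reflection. For now, define $\Su$, $\Sd$ and $O$ using $v$ in place of $V$. The functions $M_\uparrow v$ and $M_\downarrow v$ are Lipschitz, so $\Su$ and $\Sd$ are closed. This proves (i) for $v$. It also proves (ii) for $v$, because $\tilde\phi\le\phi$ with equality on $O$.

\emph{Step 4: cells.} Let $u(x)=v(x)-dx$ and $\underline u(x)=\min_{y\le x}u(y)$. The minimum exists because $u$ is nonincreasing on $(-\infty,-R]$. We have $\Sd=\{u=\underline u+D\}\subset[-R,\infty)$. Since $u$ is Lipschitz and $D>0$, there is $\delta>0$ such that $\underline u$ is constant on $(x-\delta,x+\delta)$ for every $x\in\Sd$. It is also constant on $[R,\infty)$. So $\underline u$ takes finitely many values on $\Sd$, and we let the cells be its level sets in $\Sd$.

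Let $b$ be the least element of a cell, and choose $\beta\le b$ with $u(\beta)=\underline u(b)$. Then $\beta<b$, and $\beta$ has the minimizing property in (iii). For nonzero $\xi$ and $\eta$ we have $g(\xi)+g(\eta)\ge g(\xi+\eta)+\min\{C,D\}$. Therefore
\[
Mv(\beta)+g(\beta-b)\ge v(b)+\min\{C,D\}>v(\beta)+g(\beta-b),
\]
which shows that $\beta\in O$.

The interval $(b-\delta,b)$ misses $\Sd$, since any point of $\Sd$ in it would lie in the same cell as $b$. After decreasing $\delta$, it also misses $\Su$. This is clear if $b\notin\Su$. If $b\in\Su$, the reflection of the argument above shows that $M_\uparrow v$ is affine with slope $-c$ near $b$. So for $y<b$ close to $b$,
\[
M_\uparrow v(y)=v(b)+c(b-y)\ge v(b)-d(b-y)=M_\downarrow v(y)>v(y).
\]
This proves (iii) for $v$.

\emph{Step 5: the optimal policy.} The targets form a finite subset of the open set $O$, so the largest value of $E_z[e^{-\lambda\tau_S}]$ over targets $z$ is less than one. Hence the intervention times of $\Pi^*$ are distinct and do not accumulate. The controlled balance stays in the bounded set $O$, so $\Pi^*$ is admissible. Iterating the equality in (\ref{dpp}) and using $v\ge0$ shows that its cost is at most $v$. With Step 2 this gives $V=v$, and (i)--(iv) follow.
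\end{proof}

\end{document}
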